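\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\FM}{\mathrm{FM}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Signs Instead of Boundaries: A Short Proof of the Cost--Routing
Separation between Flow Matching and Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Matching (FM) and Optimal Transport (OT) assign Gaussian noise to the
corners of a square in the same way. Han and Lee showed that rotating one
corner by $\theta$ makes the assignments differ with probability
$A|\theta|+o(|\theta|)$, while their costs differ by only
$B\theta^2+o(\theta^2)$. Their derivation follows the boundary curves of the FM
cells and makes three assumptions about them. We give a short proof that uses
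none of these curves. A scalar differential inequality shows that a coordinate
of an FM trajectory keeps its sign once it passes a level of order $|\theta|$.
Both asymptotic laws then come from one dominated limit. The constants are the
same, and none of the three assumptions is needed.
\end{abstract}

\noindent\textbf{Index Terms:} Flow Matching, Semi-Discrete Optimal Transport

\section{Introduction}

Flow Matching (FM) turns noise into data by integrating a velocity field
\cite{liu,lipman}. When the data consist of finitely many atoms, the flow
defines a \emph{routing}, which records the atom reached by each noise sample.
Optimal Transport (OT) defines a second routing, the cheapest one that gives
each atom its prescribed mass.

Han and Lee \cite{hanlee} compared the two for a square with one corner rotated
by $\theta$. Their main result says that the probability of disagreement is
asymptotic to $A|\theta|$ and the excess cost of FM to $B\theta^2$, with
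explicit $A,B>0$. They differentiate boundary curves defined at a finite time,
pass to the terminal boundaries, and cut the disagreement region into four
strips and a central junction. This requires three assumptions: the curves
converge together with their derivatives (A1), the decomposition into strips is
valid (A2), and the displacements have an integrable envelope (A3).

The conclusion, however, concerns only two integrals. \textbf{Can they be
computed without describing the FM boundaries at all?} We show that they can.

(i) We prove a \textbf{sign-locking lemma} for one coordinate of the flow. It
takes a few lines and is the only estimate we need over infinite time.
(ii) We replace the strips and the junction by \textbf{one integral, evaluated
by dominated convergence}. The lemma at time zero gives the domination, and the
lemma at a large fixed time gives the pointwise limit.
(iii) We thereby obtain the separation law \textbf{without A1--A3}. The full
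statement is at the end of Section~\ref{sec:rates}.

\section{Related Work}

\textbf{Cost and Routing.}
To our knowledge, \cite{hanlee} contains the only earlier derivation of the law.
The time change, the function $g_\beta$, the response formulas, the first-order
OT offsets and their cancellation in the cost are due to that paper. We rederive
what we use. Pierret et al.\ \cite{pierret} studied the geometry of
semi-discrete FM cells and showed that it can differ from that of OT cells.

\noindent\textbf{Trapping of FM Trajectories.}
At late times, trajectories are captured by shrunken Voronoi cells \cite{wan}
and by balls around the atoms \cite{pierret}; see also \cite{biccari}.
Lemma~\ref{lem:lock} is a barrier argument of the same kind. Its margin is
proportional to $|\theta|$ and it applies at any time, which lets it resolve a
first-order displacement.

\noindent\textbf{Perturbation of Semi-Discrete OT.}
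The description of OT cells by offsets is classical \cite{aha}, as is the
differentiation of their masses \cite{kmt,gkl}. We check the case we need
directly. Expansions driven by a thin layer around the cell interfaces also
occur in the stability theory of OT maps \cite{sgk}.

\section{Proposed Method}

Section~\ref{sec:setup} encodes a destination by two signs.
Section~\ref{sec:response} determines the first sign, under FM and under OT, for
a starting point $(\theta s,\beta)$ with $s$ and $\beta$ fixed.
Section~\ref{sec:rates} integrates over $(s,\beta)$, and
Section~\ref{sec:dim} treats higher dimensions.

\subsection{Setup}
\label{sec:setup}

Fix $r>0$ and let $|\theta|<\pi/4$. The source is
$\mathbf Z\sim\mathcal N(\mathbf 0,I_2)$. The target $\nu_\theta$ is uniform on
the atoms $\mathbf a_i^\theta=r\mathbf b_i^\theta$, where
\[
\mathbf b_1^\theta=(1,1),\quad \mathbf b_2^\theta=(-1,1),\quad
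\mathbf b_3^\theta=(-1,-1),\quad
\mathbf b_4^\theta=R_\theta(1,-1)=(1,-1)+\mathbf w .
\]
Here $R_\theta$ rotates counterclockwise, so
$\mathbf w=\theta(1,1)+O(\theta^2)$ and $\|\mathbf w\|\le\sqrt2|\theta|$. We
write $\varphi$ for the standard normal density and $\varphi_0=\varphi(0)$.

Let $\mathbf X_t=(1-t)\mathbf Z+t\mathbf X_1$, with $\mathbf X_1\sim\nu_\theta$
independent of $\mathbf Z$. The FM trajectory from $\mathbf z$ solves
$\dot{\boldsymbol\gamma}_t=v_t(\boldsymbol\gamma_t)$,
$\boldsymbol\gamma_0=\mathbf z$, where
\[
v_t(\mathbf x)=\mathbb E[\mathbf X_1-\mathbf Z\mid\mathbf X_t=\mathbf x]
=\frac{\sum_ip_i\mathbf a_i^\theta-\mathbf x}{1-t},\qquad
p_i\propto e^{-\|\mathbf x-t\mathbf a_i^\theta\|^2/[2(1-t)^2]},\quad
\sum_ip_i=1 .
\]
The basic property of FM is that $\boldsymbol\gamma_t(\mathbf Z)$ has the law of
$\mathbf X_t$ for $t<1$ \cite[Theorem 3.3]{liu}. By Jensen's inequality, the
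expected length of the trajectory is then at most
$\mathbb E\|\mathbf X_1-\mathbf Z\|$. So its endpoint $T_\FM(\mathbf Z)$ exists
almost surely and has law $\nu_\theta$.

The map $T_\OT$ minimizes
$C(T)=\frac12\mathbb E\|\mathbf Z-T(\mathbf Z)\|^2$ subject to
$T(\mathbf Z)\sim\nu_\theta$. For $M\in\{\FM,\OT\}$, let $k_M$ be the index of
the atom $T_M$. We compare
\[
D(\theta)=\Pr[k_\FM(\mathbf Z)\ne k_\OT(\mathbf Z)]
\qquad\text{and}\qquad
\Delta C(\theta)=C(T_\FM)-C(T_\OT).
\]

Set $u=rt/(1-t)$ and $\mathbf y=\boldsymbol\gamma_t/(1-t)$. Since the atoms have
equal norms, the flow becomes
\begin{equation}
\mathbf y'(u)=\sum_ip_i\mathbf b_i^\theta,\qquad
p_i\propto e^{u\,\mathbf y\cdot\mathbf b_i^\theta},\qquad
\mathbf y(0)=\mathbf z .
\label{eq:flow}
\end{equation}
Each open quadrant contains one atom, so a destination is determined by its pair
of signs $(\sigma_1^M,\sigma_2^M)=\mathbf b^0_{k_M}$. For FM, $\sigma_j^\FM$ is
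the eventual sign of $y_j(u)$. We take this as the definition wherever that sign
exists, which affects only a null set.

The reflection $Q(z_1,z_2)=(-z_2,-z_1)$ preserves the Gaussian and carries the
problem at $\theta$ to the problem at $-\theta$, exchanging atoms $1$ and $3$.
It will therefore suffice to study the first sign.

\subsection{Sign response to the rotation}
\label{sec:response}

\noindent\textbf{Sign locking.}
Group the two right atoms against the two left ones. From \eqref{eq:flow},
\[
\frac{p_1+p_4}{p_2+p_3}=e^{2(uy_1+\lambda)},\qquad
\lambda=\tfrac12\log\bigl(1-\rho+\rho\,e^{u\,\mathbf y\cdot\mathbf w}\bigr),
\qquad \rho=\tfrac12[1-\tanh(uy_2)],
\]
and hence
\begin{equation}
y_1'=\tanh(uy_1+\lambda)+p_4w_1 .
\label{eq:scalar}
\end{equation}

\begin{lemma}
\label{lem:lock}
Let $0<|\theta|\le1/4$. If $|y_1(H)|>|\theta|(\|\mathbf z\|+H+7)$ for some
$H\ge0$, then $\sigma_1^\FM(\mathbf z)=\sgn y_1(H)$.
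\end{lemma}

\begin{proof}
Put $\varepsilon=|\theta|$. Since $0<\rho<1$ and
$\|\mathbf y\|\le\|\mathbf z\|+\sqrt2u$, we have
$|\lambda|\le\frac12u|\mathbf y\cdot\mathbf w|\le u\varepsilon(\|\mathbf z\|+u)$.
By \eqref{eq:scalar}, the function
$h(u)=y_1(u)\sgn y_1(H)-\varepsilon(\|\mathbf z\|+u)$ satisfies
\[
h'\ge\tanh(uh)-3\varepsilon,\qquad h(H)>7\varepsilon .
\]
While $h\ge0$ we have $h'\ge-3\varepsilon$, so $h>4\varepsilon$ on $[H,H+1]$. At
a first later time with $h=4\varepsilon$ we would have
$h'\ge\tanh(4\varepsilon)-3\varepsilon>0$, because $u\ge1$ and $\tanh x>3x/4$ on
$(0,1]$. This is impossible, so $h$ stays positive and $y_1$ keeps its sign.
\end{proof}

\noindent\textbf{FM response.}
For every real $\beta$, let $Y_\beta'=\tanh(uY_\beta)$ with $Y_\beta(0)=\beta$,
and define
\begin{equation}
g_\beta(u)=\tfrac14[1-\tanh(uY_\beta)](1+uY_\beta),\qquad
S_\FM(\beta)=-\int_0^\infty e^{-u^2/2}g_\beta(u)\,du .
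\label{eq:g}
\end{equation}
As $|Y_\beta|\le|\beta|+u$, the function $S_\FM$ is finite and continuous.

Fix $\beta$ and $s\ne S_\FM(\beta)$, and start the flow at
$\mathbf z=(\theta s,\beta)$. At $\theta=0$ the trajectory is $(0,Y_\beta)$, and
along it $\lambda=0$, $\partial_\theta\lambda=\rho uY_\beta/2$ and $p_4=\rho/2$.
Solutions of \eqref{eq:flow} depend smoothly on $\theta$ at each finite time, so
$y_1(u)/\theta\to\xi(u)$, where by \eqref{eq:scalar}
\[
\xi'=u\xi+g_\beta,\quad \xi(0)=s,\qquad\text{that is,}\qquad
\xi(H)=e^{H^2/2}\Bigl(s+\int_0^He^{-u^2/2}g_\beta(u)\,du\Bigr).
\]
The bracket tends to $s-S_\FM(\beta)\ne0$. We can thus fix $H$ so that $\xi(H)$
has the sign of $s-S_\FM(\beta)$ and $|\xi(H)|>|\beta|+H+7$.
Lemma~\ref{lem:lock}, applied at this $H$, gives
\begin{equation}
\sigma_1^\FM(\theta s,\beta)=\sgn\bigl[\theta\,(s-S_\FM(\beta))\bigr]
\qquad\text{for all sufficiently small }\theta\ne0 .
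\label{eq:fm}
\end{equation}
No uniformity in $(s,\beta)$ will be needed.

\medskip
\noindent\textbf{OT response.}
Give atom $i$ the score $f_i(\mathbf z)=\mathbf z\cdot\mathbf b_i^\theta+c_i$,
where the offsets satisfy $\sum_ic_i=0$. Expanding the square shows that any
routing $k$ with uniform law costs
$1+r^2-r\,\mathbb E f_{k(\mathbf Z)}(\mathbf Z)$. Let $m_i(\mathbf c,\theta)$ be
the probability that $f_i(\mathbf Z)$ is the highest score. If all $m_i$ equal
$1/4$, then choosing the highest score is the OT routing, unique up to null
sets, and
\begin{equation}
\Delta C(\theta)=\mathbb E\,G(\mathbf Z),\qquad
G=r\,(f_{k_\OT}-f_{k_\FM})\ge0 .
\label{eq:gap}
\end{equation}

We find such offsets by the implicit function theorem. To see that $m_i$ is
$C^1$ near $(\mathbf c,\theta)=0$, write $\mathbf b_i^0=(\alpha_1,\alpha_2)$ and
$\mathbf z=(\alpha_1x,\alpha_2(x+\tau))$. The three conditions $f_i\ge f_k$ read
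$x\ge L_k(\tau)$, so
\[
m_i=\int_{\mathbb R}\int_{\max_kL_k(\tau)}^\infty
\varphi(x)\varphi(x+\tau)\,dx\,d\tau .
\]
The $L_k$ are affine, with coefficients smooth in $(\mathbf c,\theta)$, and at
$(\mathbf c,\theta)=0$ they are $0$, $-\tau$ and $-\tau/2$. Their slopes remain
distinct, so they tie for at most three values of $\tau$. Dominated convergence,
with bound $O((1+|\tau|)e^{-\tau^2/4})$, lets us differentiate under the outer
integral and shows that the derivative is continuous.

At $(\mathbf c,\theta)=0$, only the neighbors $k=i\pm1\pmod 4$ contribute to the
maximum. Each does so on the half-axis in the direction
$\mathbf e_{ik}=(\mathbf b_i^0+\mathbf b_k^0)/2$, and
$\partial_x(f_i-f_k)=2$. With $\boldsymbol\chi=(1,0,-1,0)$, the differential in
$(\mathbf c,\theta)$ is therefore
\[
\mathrm dm_i=\frac{\varphi_0}2\sum_{k=i\pm1}\int_0^\infty
(\mathrm df_i-\mathrm df_k)(\beta\mathbf e_{ik})\,\varphi(\beta)\,d\beta
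=\frac{\varphi_0}4\bigl(2\,\mathrm dc_i-\mathrm dc_{i-1}-\mathrm dc_{i+1}
-2\varphi_0\chi_i\,\mathrm d\theta\bigr).
\]
The Laplacian of the $4$-cycle is invertible on vectors of sum zero, and it maps
$\boldsymbol\chi$ to $2\boldsymbol\chi$. So for small $\theta$ the equations
$m_i=1/4$ have a unique solution near zero, and
$\mathbf c=\varphi_0\theta\boldsymbol\chi+o(\theta)$.

Now fix $s$ and $\beta\ne0$, and let $\mathbf z=(\theta s,\beta)$ with $\theta$
small. The highest score is $f_1$ or $f_2$ if $\beta>0$, and $f_4$ or $f_3$ if
$\beta<0$. We have $f_1-f_2=\theta(2s+\varphi_0)+o(\theta)$ and
$f_4-f_3=\theta(2s+\varphi_0+\beta)+o(\theta)$. In both cases the two
competitors satisfy
\begin{equation}
f_{\rm right}-f_{\rm left}=2\theta\,(s-S_\OT(\beta))+o(\theta),\qquad
S_\OT(\beta)=-\tfrac12\varphi_0+\tfrac12\max(-\beta,0).
\label{eq:ot}
\end{equation}

\noindent\textbf{The gap between the responses.}
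For $\beta\ge0$, put
\begin{equation}
q(\beta)=S_\FM(\beta)-S_\OT(\beta)
=\frac{\varphi_0}2-\int_0^\infty e^{-u^2/2}g_\beta(u)\,du .
\label{eq:q}
\end{equation}
Since $Y_{-\beta}=-Y_\beta$, we have
$e^{-u^2/2}(g_{-\beta}-g_\beta)=\frac12(e^{-u^2/2}Y_\beta)'$. Integrating gives
$S_\FM(-\beta)=S_\FM(\beta)+\beta/2$, and $S_\OT$ obeys the same relation. Hence
\begin{equation}
S_\FM(\beta)-S_\OT(\beta)=q(|\beta|)\qquad\text{for all real }\beta .
\label{eq:even}
\end{equation}

\subsection{Linear disagreement, quadratic excess cost}
\label{sec:rates}

For $n\in\{0,1\}$, with $G^0=1$, let
\[
I_n(\theta)=\mathbb E\bigl[G^n\,
\mathbf 1\{k_\FM\ne k_\OT,\ |Z_1|<|Z_2|\}\bigr].
\]
The reflection $Q$ exchanges the regions $|z_1|<|z_2|$ and $|z_2|<|z_1|$. It
carries the routings at $\theta$ to those at $-\theta$, and likewise the scores,
since the offsets are unique. With \eqref{eq:gap}, this gives
\begin{equation}
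D(\theta)=I_0(\theta)+I_0(-\theta),\qquad
\Delta C(\theta)=I_1(\theta)+I_1(-\theta).
\label{eq:halves}
\end{equation}
Substituting $\mathbf z=(\theta s,\beta)$,
\begin{equation}
\frac{I_n(\theta)}{|\theta|^{n+1}}
=\iint_{\mathbb R^2}\Bigl(\frac G{|\theta|}\Bigr)^n
\mathbf 1\{k_\FM\ne k_\OT,\ |\theta s|<|\beta|\}\,
\varphi(\theta s)\varphi(\beta)\,ds\,d\beta .
\label{eq:integral}
\end{equation}

\noindent\textbf{Why the integrand is dominated.}
Let $\eta=K|\theta|(1+\|\mathbf z\|)$. Since $\mathbf w$ and $\mathbf c$ are
$O(\theta)$, we can fix $K\ge7$ so that
$|f_i(\mathbf z)-\mathbf z\cdot\mathbf b_i^0|\le\eta$ for all $i$, all
$\mathbf z$ and all small $\theta$. Then
\begin{equation}
|z_j|>\eta\quad\Longrightarrow\quad\sigma_j^\FM=\sigma_j^\OT=\sgn z_j .
\label{eq:local}
\end{equation}
For FM this is Lemma~\ref{lem:lock} with $H=0$, reflected by $Q$ when $j=2$. For
OT, correcting a wrong $j$th sign would raise $\mathbf z\cdot\mathbf b_i^0$ by
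$2|z_j|>2\eta$, and so would raise the score.

By \eqref{eq:local}, disagreement forces $\min_j|z_j|\le\eta$, and
\[
G/r\le2\eta+\sum_{j=1}^2|z_j|\,|\sigma_j^\OT-\sigma_j^\FM|\le6\eta .
\]
Where the integrand of \eqref{eq:integral} is nonzero, we have
$\min_j|z_j|=|\theta s|$ and $\eta\le K|\theta|(1+2|\beta|)$. The integrand is
thus at most
\[
\bigl[6rK(1+2|\beta|)\bigr]^n\,\mathbf 1\{|s|\le K(1+2|\beta|)\}\,
\varphi_0\varphi(\beta),
\]
which is integrable and independent of $\theta$.

\medskip
\noindent\textbf{Why the integrand converges.}
Fix $\beta\ne0$ and $s\notin\{S_\FM(\beta),S_\OT(\beta)\}$, and let $\theta$ be
small. By \eqref{eq:local}, both second signs equal $\sgn\beta$. By
\eqref{eq:fm} and \eqref{eq:ot}, the first signs differ exactly when $s$ lies
between $S_\OT(\beta)$ and $S_\FM(\beta)$. In that case
$G=r|f_{\rm right}-f_{\rm left}|$, so $G/|\theta|\to2r|s-S_\OT(\beta)|$. By
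\eqref{eq:even} and dominated convergence,
\[
\lim_{\theta\to0}\frac{I_n(\theta)}{|\theta|^{n+1}}
=\varphi_0\int_{\mathbb R}\varphi(\beta)
\int_0^{|q(|\beta|)|}(2rx)^n\,dx\,d\beta
=2r^n\varphi_0\int_0^\infty\varphi(\beta)|q(\beta)|^{n+1}\,d\beta
\qquad(n=0,1).
\]
Both limits are positive, because $q$ is continuous and $g_0\equiv1/4$ gives
$q(0)=\varphi_0(2-\pi)/4\ne0$.

\medskip
\noindent\textbf{Unconditional separation result.}
Together with \eqref{eq:halves}, this proves the law of Han and Lee with no
assumption on the boundaries.

\begin{theorem}
For every $r>0$, as $\theta\to0$,
\[
D(\theta)=A|\theta|+o(|\theta|),\qquad \Delta C(\theta)=B\theta^2+o(\theta^2),
\]
where, with $q$ given by \eqref{eq:g} and \eqref{eq:q},
\[
A=4\varphi_0\int_0^\infty\varphi(\beta)|q(\beta)|\,d\beta>0,\qquad
B=4r\varphi_0\int_0^\infty\varphi(\beta)q(\beta)^2\,d\beta>0 .
\]
In particular, $\Delta C(\theta)=(B/A^2)D(\theta)^2+o(D(\theta)^2)$.
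\end{theorem}

\subsection{Higher ambient dimensions}
\label{sec:dim}

As in \cite{hanlee,pierret}, take the source $\mathcal N(\mathbf 0,I_d)$ and the
atoms $U\mathbf a_i^\theta$, where $U\in\mathbb R^{d\times2}$ and
$U^\top U=I_2$. Then $U^\top\mathbf y$ solves \eqref{eq:flow}, and the scores
depend only on $U^\top\mathbf z$. Both routings are therefore the planar ones
applied to $U^\top\mathbf Z\sim\mathcal N(\mathbf 0,I_2)$. The orthogonal
component adds $(d-2)/2$ to each cost. So the theorem holds for every $d\ge2$
with the same $A$ and $B$.

\section{Conclusion}

The cost--routing separation can be proved one starting point at a time. The
linearized flow grows like $e^{u^2/2}$, while the level that locks a sign grows
only linearly in $u$. The destination is thus decided at a finite time, which
removes the need for A1. The same level at $u=0$ bounds the whole disagreement
region, including the origin and the tails, which removes the need for A2 and
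A3. Our argument does not decide whether those regularity statements themselves
hold.

\end{document}
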